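\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cur}[1]{[\![#1]\!]}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\Na}{N_{\alpha,\lambda_0}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ext}{Ext}

\title{Exact Sparse Representation Recovery for Curves and Surfaces\\ of Arbitrary Dimension and Codimension}
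\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we prove exact sparse representation recovery for data concentrated on submanifolds of any dimension and codimension, with or without boundary and with vector-valued weights. The regularizer is the mass of a current plus a multiple of the mass of its boundary. It includes the divergence regularizer for curves and the Frobenius and nuclear total variations of colour images. In general there is no coarea formula, and the extreme points of its ball are unknown or include diffuse measures. We introduce a non-degenerate source condition that does not refer to extreme points and that reduces, for Dirac deltas, to the one of Duval and Peyr\'e. Under this condition and the linear independence of the measurements, we show that for small noise and regularization parameter the minimizer is unique and consists of exactly as many submanifolds as the original data, each a small deformation of an original one. For a large class of operators the condition is also necessary. We then verify it for every finite family of disjoint closed oriented submanifolds blurred by a sufficiently narrow Mat\'ern kernel. Finally, we show that it cannot be replaced by a second-order condition along smooth deformations, neither for space curves nor for colour images.
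\end{abstract}

\noindent{\small 2020 Mathematics Subject Classification: 46A55, 49K40, 49N15, 49Q15, 65J20.\\
Keywords: calibrations, convex optimization, extreme points, normal currents, sparsity, stability.}

\section{Introduction}

In this paper, we ask whether convex regularization preserves the structure of data concentrated on finitely many curves or surfaces. The unknown $u$ is a $k$-dimensional current in $\R^d$ with coefficients in $\R^N$, that is, a vector measure acting on $\R^N$-valued $k$-forms. Given a linear operator $K$ from the space $X$ of such measures to a Hilbert space $Y$, an observation $y_0=Ku_0$ and a noise $w\in Y$, we consider
\begin{equation}\label{P}
\inf_{u\in X}\frac12\|Ku-y_0-w\|_Y^2+\lambda G(u),\qquad G(u)=\M(u)+\kappa\M(\partial u).
\tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
Here $\M$ is the mass, $\partial$ is the boundary operator, and $\kappa\in(0,\infty]$. The value $\kappa=\infty$ imposes $\partial u=0$. We assume that
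\[
u_0=\sum_{i=1}^n b_0^i\cur{\Sigma_i},\qquad b_0^i\in\R^N\setminus\{0\},
\]
where $\cur{\Sigma_i}$ denotes integration over a smooth submanifold, and we want to know when the minimizer of \ref{P} has the same form with the same $n$.

Several familiar models are instances of \ref{P}. For $k=0$ it is the BLASSO, or the group BLASSO if $N>1$. For $k=N=1$, $G$ is the divergence regularizer proposed in \cite{LBA} for off-the-grid curve reconstruction. For $k=d-1\geqslant1$ and $\kappa=\infty$, $u$ is the rotated gradient of an $\R^N$-valued BV function and $G$ is its total variation.

Representer theorems \cite{Boyer,BC} identify the sparse objects of a convex regularizer with the extreme points of its ball, but do not say whether a sparse representation survives noise. In finite dimension this question was answered for the $\ell^1$ norm in \cite{Fuchs} and for partly smooth regularizers in \cite{VPF}. Duval and Peyr\'e \cite{DP} answered it for Dirac deltas, under a non-degenerate source condition on the minimal-norm dual certificate; see also \cite{PKP,CDG2}. Carioni and Del Grande \cite{CDG} proposed a theory for general regularizers, based on a second-order condition along curves in the weak* closure of the set of extreme points. As they point out, applying it requires a description of this set and of its curves, and they leave open even the total variation in more than one variable.

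The closest result to ours is due to De Castro, Duval and Petit \cite{DDP}, who proved exact recovery for the scalar total variation in the plane, that is, $d=2$, $k=N=1$, $\kappa=\infty$. They use the coarea formula to pass to level sets, and then the regularity theory of the prescribed curvature problem. Neither route is available in our setting. The extreme points of the vectorial total variation are not classified and need not be piecewise constant \cite{BIW}. For $k=1$ and $d\geqslant3$ there are diffuse solenoids among the extreme points \cite{Smirnov}. For $k\geqslant 2$ a current of finite energy need not be a superposition, without cancellation, of integral currents \cite{AM}. Thus it is not even clear a priori that a minimizer of \ref{P} is concentrated on a $k$-dimensional set.

We avoid extreme points altogether. Let $\varrho$ and $\varrho'$ be the distances, truncated at $1$, from $\bigcup_i\Sigma_i$ and $\bigcup_i\partial\Sigma_i$. Our \emph{Non-Degenerate Source Condition} (NDSC) requires the minimal-norm dual certificate $\eta_0$ to satisfy, for some $\delta>0$,
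\begin{equation}\label{intro}
G(u)-\pair{\eta_0}{u}\geqslant\delta\Big(\int\varrho^2\,\dm\|u\|+\int\varrho'^2\,\dm\|\partial u\|\Big)\qquad\forall u\in\dom(G).
\end{equation}
For $k=0$ and $N=1$ this reads $|\eta_0|\leqslant1-\delta\varrho^2$, which is the condition of \cite{DP}.

Our main result, Theorem \ref{main}, holds for all $k<d$, $N$ and $\kappa$. Assume the NDSC and the linear independence of the vectors $K(b_0^i\cur{\Sigma_i})$. Then, for small $\lambda$ and $\|w\|_Y/\lambda$, the minimizer of \ref{P} is unique and equals
\[
\tilde u_\lambda=\sum_{i=1}^n\tilde b^i_\lambda\cur{\tilde\Sigma_i},
\]
where $\tilde\Sigma_i$ is a $C^3$-small deformation of $\Sigma_i$. The weights are constant on each surface. The errors on the weights and, in $H^1$, on the surfaces are $O(\sqrt\lambda)$. Theorem \ref{necessity} shows that the NDSC is also necessary for a class of operators that contains all those whose pre-adjoint has every smooth form in its range. To our knowledge, these are the first exact recovery results for \ref{P} that cover open curves, space curves, vectorial total variations in several variables, or surfaces of higher codimension. In the cases treated in \cite{DP,DDP}, we ask for more smoothness of $K$ than those works do.

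The proof has three steps. First, we show that \eqref{intro} improves itself: the left-hand side also controls how far the direction of $u$ is from that of $u_0$. Second, for a perturbed certificate we construct nearby critical surfaces. Third, we move them back to the $\Sigma_i$ by a diffeomorphism and a rotation of the coefficients, and show that all the resulting errors are absorbed by the improved inequality. No regularity theory for minimizers is used.

Some ingredients come from other areas. Our certificates are calibrations \cite{HL} with a prescribed differential. Measuring tilt against an extension of the tangent field is the idea behind the relative energies of \cite{JS,FHLS}. Local minimality of strictly stable submanifolds among \emph{integral} currents is proved in \cite{White,IM}, and for closed curves our Proposition \ref{faces} is akin to the persistence of minimizing hyperbolic orbits in Aubry--Mather theory \cite{CI}.

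We conclude with three examples. In the first, we prove that the NDSC holds for \emph{every} finite family of disjoint closed oriented submanifolds when $K$ is a narrow enough Mat\'ern blur. This gives a recovery theorem with no assumption on the certificate. In the other two, the certificate exposes only $u_0$ and has a definite second variation along smooth deformations, and yet recovery fails. The obstructions are a curve that winds twice around the original one, and a thin layer of a different colour along an edge.

\subsection{Outline of the paper}
Section \ref{S2} fixes the notation, and Section \ref{S3} recalls the duality theory. In Section \ref{S4} we introduce the NDSC and describe the faces exposed by nearby certificates. Section \ref{S5} contains the recovery theorem and its converse, and Section \ref{S6} the examples. Three technical lemmas are proved in the Appendix.

\section{Notations and Preliminaries}\label{S2}

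Let $\Omega\subset\R^d$ be a closed ball, $0\leqslant k\leqslant d-1$ and $N\geqslant1$. We equip $E_j=\R^N\otimes\Lambda_j\R^d$ with its Euclidean product $\tau\cdot\sigma$ and norm $|\tau|$, and regard $\R^N$-valued $j$-forms as maps into $E_j$. Objects of negative degree are zero. We fix one of two choices of cones: either $\mathcal C_j=E_j$ for all $j$, or $\mathcal C_j=\{b\otimes v_1\wedge\dots\wedge v_j\}$ for all $j$. We set
\[
\|\tau\|=\min\Big\{\sum_l|\tau_l|:\ \tau=\sum_l\tau_l,\ \tau_l\in\mathcal C_j\Big\}.
\]
The first choice gives the Euclidean norm. The second gives the mass norm of \cite{Federer} if $N=1$, and the nuclear norm if $j=d-1$.

For a measure $u\in M(\Omega;E_j)$, we denote by $\|u\|$ its total variation measure with respect to this norm, and put $\M(u)=\|u\|(\Omega)$. We let $X=M(\Omega;E_k)=C(\Omega;E_k)^*$ and define $\partial u$ by $\pair{\varphi}{\partial u}=\pair{\dm\varphi}{u}$. The current $u$ is \emph{normal} if $\partial u$ is a measure. With the convention $\infty\cdot0=0$, the functional $G$ is convex and positively $1$-homogeneous, and $B=\{G\leqslant1\}$ is weak* compact.

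\begin{assumption}[Assumption on $K$]\label{assK}
There is a bounded linear operator $K_*:Y\to C^4(\Omega;E_k)$ such that $(Ku,p)=\pair{K_*p}{u}$ for all $u\in X$ and $p\in Y$.
\end{assumption}

\begin{definition}[Lift]
A lift of $u\in M(\Omega;E_j)$ is a finite positive measure $V$ with compact support in $\Omega\times\mathcal C_j$ such that $\pair{\eta}{u}=\int\eta(x)\cdot\tau\,\dm V(x,\tau)$ for all continuous $\eta$. A lifted pair $(V,W)$ for a normal current $u$ consists of lifts of $u$ and $\partial u$.
\end{definition}

Every lift satisfies $\int g\,\dm\|u\|\leqslant\int g(x)|\tau|\,\dm V$ for $g\geqslant0$. We call it \emph{optimal} if equality holds for $g=1$, and hence for all $g$. Optimal lifts exist. Indeed, the currents with a lift of mass at most $1$ supported in $\{|\tau|=1\}$ form a weak* compact convex set with the same support function as $\{\M\leqslant1\}$. All our integrands are positively $1$-homogeneous in $\tau$, so pointwise inequalities need only be checked for $|\tau|=1$.

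\begin{definition}[Sparse current]
We call $u_0=\sum_{i=1}^nb_0^i\cur{\Sigma_i}$ sparse if $b_0^i\in\R^N\setminus\{0\}$ and the $\Sigma_i$ are pairwise disjoint, compact, connected, oriented, smooth $k$-dimensional submanifolds of the interior of $\Omega$. Their boundaries $\Gamma_i$ may be empty, and must be empty if $\kappa=\infty$.
\end{definition}

From now on $u_0$ is a fixed sparse current and $y_0=Ku_0$. We write $e_i=b_0^i/|b_0^i|$, $\Sigma=\bigcup_i\Sigma_i$, $\Gamma=\bigcup_i\Gamma_i$, and $\vec\Sigma$, $\vec\Gamma$ for the orienting unit multivectors. Let $\varrho=\min(1,\operatorname{dist}(\cdot,\Sigma))$.

Fix a small $r<1/2$ and extend $\Sigma_i$ to a submanifold $\Sigma_i^+$ by an open collar of width $r$ along $\Gamma_i$. The tubes
\[
U_i=\{y+z:\ y\in\Sigma_i^+,\ z\perp T_y\Sigma_i^+,\ |z|<r\}
\]
have disjoint closures in the interior of $\Omega$. On $U=\bigcup_iU_i$ let $\pi$ be the nearest point projection onto $\Sigma^+=\bigcup_i\Sigma_i^+$, and put
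\[
z(x)=x-\pi(x),\qquad \xi(x)=e_i\otimes\vec\Sigma(\pi(x))\quad\text{for }x\in U_i.
\]
Choose $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ near $\Sigma$. We define $\varrho',U',\pi',z',\xi',\chi'$ in the same way for $\Gamma$, with $U'\subset\{\chi=1\}$. If $\Gamma=\emptyset$, then $\varrho'=1$ and $\chi'=0$.

\begin{definition}[Height, tilt and excess]
For a lifted pair $(V,W)$ we set
\begin{align*}
\Ht(V,W)&=\int\varrho^2|\tau|\,\dm V+\int\varrho'^2|\sigma|\,\dm W,\\
\Tt(V,W)&=\int(|\tau|-\chi\xi\cdot\tau)\,\dm V+\int(|\sigma|-\chi'\xi'\cdot\sigma)\,\dm W,
\end{align*}
and $\Ex=\Ht+\Tt$. For optimal lifts these quantities depend only on $u$, and we write $\Ht(u)$, $\Tt(u)$, $\Ex(u)$.
\end{definition}

Note that $1-\chi\xi\cdot\tau=1-\chi+\frac12\chi|\tau-\xi|^2$ for $|\tau|=1$.

For $v\in C^1(\Sigma_i;\R^d)$ small and $b\in\R^N$, we put $u_i(v,b)=b\cur{(\id+v)(\Sigma_i)}$ and
\[
|v|_j^2=\|v\|_{H^j(\Sigma_i)}^2+\|v\|_{H^j(\Gamma_i)}^2,\qquad j=0,1.
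\]
Cartan's formula, integrated along $\id+tv$ for $t\in[0,1]$, gives
\begin{equation}\label{expansion}
\pair{\eta}{u_i(v,b)-u_i(0,b)}=\int_{\Sigma_i}\dm\eta\cdot(b\otimes v\wedge\vec\Sigma)+\int_{\Gamma_i}\eta\cdot(b\otimes v\wedge\vec\Gamma)+O\big(\|\eta\|_{C^2}|b||v|_0|v|_1\big).
\end{equation}
In particular,
\begin{equation}\label{Klip}
\|Ku_i(v,b)-Ku_i(0,b)\|_Y\leqslant C|b||v|_0 .
\end{equation}
Here and below, $c$ and $C$ are positive constants that depend only on the fixed data.

To remove reparametrizations, fix a smooth tangent field $\nu$ on $\Sigma$, supported in $U'$ and equal to the outer unit conormal on $\Gamma$. We call $v$ \emph{admissible} if $v=h+(\zeta\circ\pi')\nu$, where $h$ is normal to $\Sigma_i$ and $\zeta$ is a function on $\Gamma_i$. Then $v|_{\Gamma_i}$ is normal to $\Gamma_i$, and $|v|_j$ is equivalent to $\|h\|_{H^j(\Sigma_i)}+\|v\|_{H^j(\Gamma_i)}$. If $\Gamma_i=\emptyset$, admissible just means normal. The following lemma is proved in Appendix \ref{A1}.

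\begin{lemma}\label{graph}
If $v$ is admissible, $\|v\|_{C^1}$ is small enough and $|e|=1$, then $u=u_i(v,e)$ satisfies
\[
c|v|_0^2\leqslant\Ht(u)\leqslant C|v|_0^2,\qquad |v|_1^2+|e-e_i|^2\leqslant C\,\Ex(u).
\]
\end{lemma}

\section{Minimization Problems}\label{S3}

We use the following standard facts, see \cite[Section 3]{CDG}. Problem \ref{P} has a solution. Let $\mathcal D=\{p\in Y:K_*p\in\partial G(0)\}$, and let $\tilde p_\lambda$ be the projection of $(y_0+w)/\lambda$ onto this closed convex set. Then $\tilde u_\lambda$ is a solution if and only if
\begin{equation}\label{oc}
K\tilde u_\lambda=y_0+w-\lambda\tilde p_\lambda,\qquad\pair{K_*\tilde p_\lambda}{\tilde u_\lambda}=G(\tilde u_\lambda).
\end{equation}
A \emph{certificate} is an element $\eta\in\partial G(u_0)$, that is, a continuous form with $\pair{\eta}{\cdot}\leqslant G$ and $\pair{\eta}{u_0}=G(u_0)$. Equality then holds at each $e_i\cur{\Sigma_i}$, since $G$ is additive on currents with disjoint supports.

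\begin{definition}[Minimal-norm dual certificate]
Let $S=\{p\in\mathcal D:(p,y_0)=G(u_0)\}$. If $S\neq\emptyset$, we denote by $p_0$ its element of minimal norm and call $\eta_0=K_*p_0$ the minimal-norm dual certificate.
\end{definition}

The next statement is a translated form of \cite[Proposition 1]{DP}.

\begin{proposition}\label{dualconv}
Let $S\neq\emptyset$, $q\in Y$ and $w=\lambda q$. As $\lambda\to0$, $\tilde p_\lambda$ converges strongly to the projection $p^q$ of $q$ onto $S$.
\end{proposition}
\begin{proof}
The vector $\tilde p_\lambda$ maximizes $(y_0,p)-\frac\lambda2\|p-q\|_Y^2$ on $\mathcal D$, and $(y_0,\tilde p_\lambda)\leqslant(y_0,p^q)$. Hence $\|\tilde p_\lambda-q\|_Y\leqslant\|p^q-q\|_Y$ and $(y_0,\tilde p_\lambda)\to G(u_0)$. Every weak cluster point therefore lies in $S$ and equals $p^q$. The bound on the norms makes the convergence strong.
\end{proof}

We work in the low noise regime
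\[
\Na=\{(\lambda,w):0<\lambda\leqslant\lambda_0,\ \|w\|_Y\leqslant\alpha\lambda\}.
\]
Since projections are non-expansive, Proposition \ref{dualconv} with $q=0$ yields
\begin{equation}\label{close}
\sup_{(\lambda,w)\in\Na}\|\tilde p_\lambda-p_0\|_Y\to0\qquad\text{as }\alpha,\lambda_0\to0.
\end{equation}
Moreover, for fixed $p\in S$ we have $(\tilde p_\lambda-p,y_0)\leqslant0$, so \eqref{oc} gives, on $\Na$,
\begin{equation}\label{bregman}
G(\tilde u_\lambda)-\pair{K_*p}{\tilde u_\lambda}=(\tilde p_\lambda-p,K\tilde u_\lambda)\leqslant(\tilde p_\lambda-p,w-\lambda\tilde p_\lambda)\leqslant C\lambda .
\end{equation}

\section{Localized properties of the solutions}\label{S4}

\subsection{Non-Degenerate Source Condition}

\begin{definition}[Non-Degenerate Source Condition]
A certificate $\eta$ is \emph{non-degenerate} if there is $\delta>0$ such that
\[
G(u)-\pair{\eta}{u}\geqslant\delta\,\Ht(u)\qquad\forall u\in\dom(G).
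\]
We say that $u_0$ satisfies the NDSC if $S\neq\emptyset$ and $\eta_0$ is non-degenerate.
\end{definition}

\begin{remark}\label{pointwise}
The inequality holds as soon as there is a $(k-1)$-form $\varphi$ of class $C^1$ with $|\eta-\dm\varphi|\leqslant1-\delta\varrho^2$ and $|\varphi|\leqslant\kappa-\delta\varrho'^2$. Indeed, $\pair{\eta}{u}=\pair{\eta-\dm\varphi}{u}+\pair{\varphi}{\partial u}$. We do not assume that such a form exists.
\end{remark}

\begin{remark}\label{finite}
A certificate that is non-degenerate for $\kappa=\infty$ is non-degenerate for some finite $\kappa$. To see this, let $u$ be normal. The cone $u_c$ over $\partial u$, with vertex at the centre of $\Omega$, satisfies $\partial u_c=\partial u$ and $\M(u_c)\leqslant C\M(\partial u)$. Testing with $u-u_c$ gives $\M(u)-\pair{\eta}{u}\geqslant\delta\int\varrho^2\dm\|u\|-C\M(\partial u)$.
\end{remark}

The next lemma, proved in Appendix \ref{A1}, shows that non-degeneracy puts no restriction on the geometry of $u_0$.

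\begin{lemma}\label{existence}
Every sparse current has a non-degenerate certificate of class $C^\infty$.
\end{lemma}

\subsection{Stationary pairs and control of the tilt}

\begin{definition}[Stationary pair]
A pair $(\beta,\gamma)\in C^2(\Omega;E_k)\times C^2(\Omega;E_{k-1})$ is stationary if, for every $i$, the first variation of $(v,b)\mapsto\pair{\beta}{u_i(v,b)}+\pair{\gamma}{\partial u_i(v,b)}$ vanishes at $(0,e_i)$.
\end{definition}

By \eqref{expansion}, this means that for every $i$ and every $y\in\R^d$:
\begin{itemize}
\item[(S1)] $\int_{\Sigma_i}\beta+\int_{\Gamma_i}\gamma=0$ in $\R^N$;
\item[(S2)] $\dm\beta\cdot(e_i\otimes y\wedge\vec\Sigma)=0$ on $\Sigma_i$;
\item[(S3)] $(\beta+\dm\gamma)\cdot(e_i\otimes y\wedge\vec\Gamma)=0$ on $\Gamma_i$.
\end{itemize}

\begin{remark}\label{certstat}
If $\eta\in C^2$ is a certificate, then $(\chi\xi-\eta,\kappa\chi'\xi')$ is stationary. Indeed, both $G(u)-\pair{\eta}{u}$ and $G(u)-\pair{\chi\xi}{u}-\kappa\pair{\chi'\xi'}{\partial u}$ are non-negative and vanish at $u_i(0,e_i)$. Consequently $(\eta-\bar\eta,0)$ is stationary for any two certificates $\eta,\bar\eta\in C^2$.
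\end{remark}

Stationarity is defined through smooth deformations only. The following estimate shows that it makes a pair quadratically small on \emph{all} normal currents.

\begin{lemma}\label{key}
Let $(\beta,\gamma)$ be stationary and $L=\|\beta\|_{C^2}+\|\gamma\|_{C^2}$. For every normal current $u$ and every lifted pair $(V,W)$ for $u$,
\[
|\pair{\beta}{u}+\pair{\gamma}{\partial u}|\leqslant CL\sqrt{\Ht(V,W)\,\Ex(V,W)}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the homotopy operator.} On $U$ let $r_t=\pi+tz$, and for a form $\omega$ define
\[
I\omega(x)\cdot\tau=\int_0^1\omega(r_t(x))\cdot\big(z(x)\wedge\Lambda Dr_t(x)\tau\big)\,\dm t,
\]
where $\Lambda$ denotes the induced action on multivectors. The operator $I$ is bounded on $C^1(U)$, and $\beta-\pi^*\beta=\dm I\beta+I\dm\beta$. We claim that (S2) implies
\begin{equation}\label{hom}
|I\dm\beta|\leqslant C\|\dm\beta\|_{C^0}\,\varrho,\qquad|I\dm\beta\cdot\xi|\leqslant C\|\dm\beta\|_{C^1}\,\varrho^2\qquad\text{in }U.
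\end{equation}
The first bound follows from $|z|\leqslant\varrho$. For the second, $Dr_t(x)$ restricted to $T_{\pi(x)}\Sigma^+$ is the identity up to $O(|z|)$. Thus
\[
I\dm\beta\cdot\xi=\dm\beta(\pi(x))\cdot\big(e_i\otimes z\wedge\vec\Sigma(\pi(x))\big)+O(\|\dm\beta\|_{C^1}|z|^2).
\]
By (S2), the first term is at most $C\|\dm\beta\|_{C^1}|z|\operatorname{dist}(\pi(x),\Sigma)$ in absolute value, and $\operatorname{dist}(\pi(x),\Sigma)\leqslant2\varrho(x)$.

\emph{Step 2: a primitive on $\Sigma^+$.} There is a $(k-1)$-form $\psi$ on $\Sigma^+$ such that
\begin{equation}\label{psi}
\dm\psi=\beta|_{\Sigma^+},\qquad\|\psi\|_{C^1}\leqslant CL,\qquad\int_{\Gamma^0}(\psi+\gamma)=0\quad\text{for every component }\Gamma^0\text{ of }\Gamma.
\end{equation}
For $k=0$ this is just (S1). Otherwise write $\beta|_{\Sigma_i^+}=g\,\mathrm{vol}$, solve $\Delta f=g$, and take $\psi=\nabla f\lrcorner\,\mathrm{vol}$. If $\Gamma_i=\emptyset$, the equation is solvable by (S1). If $\Gamma_i\neq\emptyset$, we use Dirichlet conditions on $\partial\Sigma_i^+$. Schauder estimates give $\|\psi\|_{C^1}\leqslant C\|\beta\|_{C^1}$.

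By Stokes' theorem and (S1), the integrals in \eqref{psi} over the components of $\Gamma_i$ sum to zero. The exact sequence $H^{k-1}(\Sigma_i)\to H^{k-1}(\Gamma_i)\to H^k(\Sigma_i,\Gamma_i)\cong\R$ in de Rham cohomology shows that any periods with zero sum are those of a closed form on $\overline{\Sigma_i^+}$. Subtracting a combination of finitely many fixed smooth closed forms, we obtain \eqref{psi}.

\emph{Step 3: the bound on $u$.} Let $\varphi=\chi(\pi^*\psi+I\beta)$, $\beta_1=\beta-\dm\varphi$ and $\gamma_1=\gamma+\varphi$. Then
\[
\pair{\beta}{u}+\pair{\gamma}{\partial u}=\pair{\beta_1}{u}+\pair{\gamma_1}{\partial u}.
\]
In the interior of $\{\chi=1\}$ we have $\beta_1=I\dm\beta$. Elsewhere $\varrho\geqslant c$ and $|\beta_1|\leqslant CL$. Writing $\tau=\xi+(\tau-\xi)$ and using \eqref{hom}, we get
\[
|\beta_1\cdot\tau|\leqslant CL\big(\varrho^2+\varrho\sqrt{1-\chi\xi\cdot\tau}\big)\qquad\text{in }\Omega,\text{ for }|\tau|=1.
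\]
The Cauchy--Schwarz inequality gives the required bound for $\pair{\beta_1}{u}$.

\emph{Step 4: the bound on $\partial u$.} On $U'$ we have $\dm\gamma_1=\dm\gamma+\beta-I\dm\beta$. Hence $\|\gamma_1\|_{C^1}+\|\dm\gamma_1\|_{C^1(U')}\leqslant CL$. By (S3), $\dm\gamma_1\cdot(e_i\otimes y\wedge\vec\Gamma)=0$ on $\Gamma_i$. By \eqref{psi}, $\gamma_1$ has zero integral on each component of $\Gamma$. These are the only properties of $\beta$ that were used above to bound $\beta_1$ in the case of a closed manifold. Repeating the argument on $\Gamma$, we find $\varphi'\in C^1$ such that $\pair{\gamma_1-\dm\varphi'}{\partial u}$ obeys the required bound. Since $\pair{\dm\varphi'}{\partial u}=0$, the proof is complete.
\end{proof}

\begin{lemma}\label{improve}
Let $\kappa<\infty$ and let $\eta\in C^2$ be a non-degenerate certificate. There is $c>0$ such that, for every normal $u$ and every lifted pair $(V,W)$ for $u$,
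\[
\Df_\eta(V,W):=\int|\tau|\,\dm V+\kappa\int|\sigma|\,\dm W-\pair{\eta}{u}\geqslant c\,\Ex(V,W).
\]
\end{lemma}
\begin{proof}
We may assume $\delta\leqslant\min(1,\kappa)$. The weights $1-\delta\varrho^2$ and $\kappa-\delta\varrho'^2$ are then non-negative, so $\Df_\eta\geqslant\delta\Ht$ holds for all lifted pairs and not only for optimal ones. Next,
\begin{equation}\label{split}
\Df_\eta=\int(|\tau|-\chi\xi\cdot\tau)\,\dm V+\kappa\int(|\sigma|-\chi'\xi'\cdot\sigma)\,\dm W+\pair{\chi\xi-\eta}{u}+\kappa\pair{\chi'\xi'}{\partial u}.
\end{equation}
Remark \ref{certstat} and Lemma \ref{key} give $\min(1,\kappa)\Tt\leqslant\Df_\eta+C\sqrt{\Ht\Ex}$. Therefore $\Ex\leqslant C\Df_\eta+C\sqrt{\Df_\eta\Ex}$, and the claim follows.
\end{proof}

In view of Remark \ref{finite}, for every $\kappa\in(0,\infty]$ a non-degenerate certificate $\eta\in C^2$ satisfies
\begin{equation}\label{coercive}
G(u)-\pair{\eta}{u}\geqslant c\,\Ex(u)\qquad\forall u\in\dom(G).
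\end{equation}

\begin{remark}
A certificate $\eta\in C^2$ is non-degenerate if and only if, for every certificate $\bar\eta\in C^2$, the form $\eta+t(\eta-\bar\eta)$ is a certificate for some $t>0$. One direction follows from \eqref{coercive}, Remark \ref{certstat} and Lemma \ref{key}. For the other, take $\bar\eta$ from Lemma \ref{existence}. So the NDSC says that $\eta_0$ lies in the algebraic relative interior of $\partial G(u_0)\cap C^2$, in analogy with \cite{Fuchs,VPF}.
\end{remark}

\subsection{Faces exposed by nearby certificates}

In this subsection $\eta_0\in C^4$ is any non-degenerate certificate. We first construct candidates for the perturbed surfaces. The proof is given in Appendix \ref{A2}.

\begin{lemma}\label{ift}
Let $\kappa<\infty$. If $\eps=\|\eta-\eta_0\|_{C^4}$ is small enough, then for every $i$ there are an admissible field $v_i$, a unit vector $\tilde e_i$ and a number $\theta_i$ with
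\[
\|v_i\|_{C^3}+|\tilde e_i-e_i|+|\theta_i-1|\leqslant C\eps,
\]
such that the function $(v,b)\mapsto\theta_iG(u_i(v,b))-\pair{\eta}{u_i(v,b)}$ and its first variation in $C^1(\Sigma_i;\R^d)\times\R^N$ vanish at $(v_i,\tilde e_i)$.
\end{lemma}

By Remark \ref{finite}, the lemma also holds for $\kappa=\infty$. It only produces critical points among smooth surfaces. The central step is to exclude every other current.

\begin{proposition}\label{faces}
Let $\eta\in\partial G(0)\cap C^4$ with $\eps=\|\eta-\eta_0\|_{C^4}$ small enough. Then every $u\in X$ with $\pair{\eta}{u}=G(u)$ has the form $u=\sum_{i=1}^nc_i\,u_i(v_i,\tilde e_i)$ with $c_i\geqslant0$.
\end{proposition}
\begin{proof}
Testing $\eta\in\partial G(0)$ with $u_i(v_i,\tilde e_i)$ gives $\theta_i\leqslant1$. This is the only use we make of this hypothesis, so by Remark \ref{finite} we may assume $\kappa<\infty$.

\emph{Step 1: change of variables.} Extend the $v_i$ to a field $\bar v\in C^3_c(U;\R^d)$ with $\|\bar v\|_{C^3}\leqslant C\eps$. Then $\Phi=\id+\bar v$ is a diffeomorphism of $\Omega$. Choose antisymmetric matrices $Z_i$ with $\exp(Z_i)e_i=\tilde e_i$ and $|Z_i|\leqslant C\eps$. On $U_i$ set
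\[
R=\exp(\chi Z_i),\qquad\theta=1+\chi(\theta_i-1),
\]
and let $R=\mathrm{Id}$, $\theta=1$ outside $U$. The maps $A(x)=R(x)\otimes\Lambda D\Phi(x)$ preserve the cones $\mathcal C_k$ and $\mathcal C_{k-1}$, and $\|A-\mathrm{Id}\|_{C^2}\leqslant C\eps$.

For a current $T$ of finite mass let $\mathcal AT=\Phi_\#(RT)$, so that $\pair{\beta}{\mathcal AT}=\pair{A^\top(\beta\circ\Phi)}{T}$. The operator $\mathcal A$ is a bijection of the normal currents. It does not commute with $\partial$, but the product rule gives
\begin{equation}\label{comm}
\M(\partial\mathcal AT-\mathcal A\partial T)\leqslant C\int|\nabla R|\,\dm\|T\|\leqslant C\eps\int\varrho^2\,\dm\|T\|,
\end{equation}
because $R$ is locally constant near $\Sigma$.

Let $u$ be normal, $\hat u=\mathcal A^{-1}u$ and $\hat\eta=A^\top(\eta\circ\Phi)$. Transport optimal lifts of $u$ and $\partial u$ by the inverse of $(x,\tau)\mapsto(\Phi(x),A(x)\tau)$. This gives lifts $V$ of $\hat u$ and $W_1$ of $\mathcal A^{-1}\partial u$. Let $W_2$ be an optimal lift of $\partial\hat u-\mathcal A^{-1}\partial u$ and $W=W_1+W_2$. Then $(V,W)$ is a lifted pair for $\hat u$, and $\int|\sigma|\,\dm W_2\leqslant C\eps\Ht(V,W)$ by \eqref{comm}. Put $f(x,\tau)=\theta(x)|A(x)\tau|$. Since $\theta\leqslant1$,
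\begin{equation}\label{lower}
G(u)-\pair{\eta}{u}\geqslant\int f\,\dm V+\kappa\int f\,\dm W-\pair{\hat\eta}{\hat u}-C\eps\,\Ht(V,W).
\end{equation}

\emph{Step 2: the nonlinear part.} Let $\omega=\chi\nabla_\tau f(\cdot,\xi)$ and $\omega'=\chi'\nabla_\tau f(\cdot,\xi')$. For $|\tau|=1$,
\[
f(\cdot,\tau)-\omega\cdot\tau=\theta|A\tau|\Big(1-\chi+\frac\chi2\Big|\frac{A\tau}{|A\tau|}-\frac{A\xi}{|A\xi|}\Big|^2\Big).
\]
On the unit sphere, $\tau\mapsto A\tau/|A\tau|$ differs from the identity by a $C\eps$-Lipschitz map. Hence
\begin{equation}\label{nonlin}
f(\cdot,\tau)-\omega\cdot\tau\geqslant(1-C\eps)(|\tau|-\chi\xi\cdot\tau),
\end{equation}
and the same holds with $\omega',\chi',\xi'$.

\emph{Step 3: the linear part.} We claim that $(\omega-\hat\eta,\kappa\omega')$ is stationary. For $T=u_i(v,b)$ with $(v,b)$ near $(0,e_i)$, denote by $(V_T,W_T)$ the lifts given by the tangent planes of the surface and of its boundary. Since $R$ and $\theta$ are constant near $\Sigma_i$,
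\begin{multline*}
\pair{\omega-\hat\eta}{T}+\kappa\pair{\omega'}{\partial T}=\big[\theta_iG(\mathcal AT)-\pair{\eta}{\mathcal AT}\big]\\
-\Big[\int(f-\omega\cdot\tau)\,\dm V_T+\kappa\int(f-\omega'\cdot\sigma)\,\dm W_T\Big].
\end{multline*}
Here $\mathcal AT=u_i(\Phi\circ(\id+v)-\id,\exp(Z_i)b)$, so the first bracket is critical at $(0,e_i)$ by Lemma \ref{ift}. The second bracket is non-negative and vanishes there. This proves the claim.

By Remark \ref{certstat}, the difference of $(\omega-\hat\eta,\kappa\omega')$ and $(\chi\xi-\eta_0,\kappa\chi'\xi')$ is stationary. Its $C^2$ norm is at most $C\eps$. Lemma \ref{key} therefore gives
\begin{equation}\label{lin}
\pair{\omega-\hat\eta}{\hat u}+\kappa\pair{\omega'}{\partial\hat u}\geqslant\pair{\chi\xi-\eta_0}{\hat u}+\kappa\pair{\chi'\xi'}{\partial\hat u}-C\eps\,\Ex(V,W).
\end{equation}

\emph{Step 4: conclusion.} Add and subtract $\pair{\omega}{\hat u}+\kappa\pair{\omega'}{\partial\hat u}$ in \eqref{lower}, and use \eqref{nonlin}, \eqref{lin}, \eqref{split} and Lemma \ref{improve}. We obtain
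\[
G(u)-\pair{\eta}{u}\geqslant\Df_{\eta_0}(V,W)-C\eps\,\Ex(V,W)\geqslant(c-C\eps)\,\Ex(V,W).
\]
If $C\eps<c$ and $G(u)=\pair{\eta}{u}$, then $\Ex(V,W)=0$. This means that $\hat u=\xi\mu$ for a positive measure $\mu$ on $\Sigma$, and that $\partial\hat u$ is supported in $\Gamma$.

By the constancy theorem \cite[4.1.31]{Federer}, a normal $k$-current carried by a connected oriented $k$-manifold, and without boundary there, is a constant multiple of that manifold. Hence $\hat u=\sum_ic_ie_i\cur{\Sigma_i}$ outside $\Gamma$, with $c_i\geqslant0$. The difference of the two sides is a normal $k$-current supported in an $\mathcal H^k$-null set, so it vanishes \cite[4.1.20]{Federer}. Applying $\mathcal A$ concludes the proof.
\end{proof}

\section{Exact Sparse Representation Recovery}\label{S5}

We now prove the main result. The space $Y$ may have finite or infinite dimension.

\begin{theorem}[Exact Sparse Representation Recovery]\label{main}
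Let $K$ satisfy Assumption \ref{assK}. Let $u_0=\sum_{i=1}^nb_0^i\cur{\Sigma_i}$ be a sparse current that satisfies the NDSC, and let $\{K(b_0^i\cur{\Sigma_i})\}_{i=1}^n$ be linearly independent. Then there are $\alpha,\lambda_0,C>0$ such that, for all $(\lambda,w)\in\Na$, problem \ref{P} has a unique solution, and
\begin{equation}\label{form}
\tilde u_\lambda=\sum_{i=1}^n\tilde b_\lambda^i\cur{(\id+v_i)(\Sigma_i)},
\end{equation}
where $\tilde b_\lambda^i\in\R^N\setminus\{0\}$ and the admissible fields $v_i$ satisfy
\[
\|v_i\|_{C^3}\leqslant C\|\tilde p_\lambda-p_0\|_Y,\qquad|v_i|_1+|\tilde b_\lambda^i-b_0^i|\leqslant C\sqrt\lambda .
\]
The $n$ summands, normalized by $G$, are extreme points of $B$. They give the only representation of $\tilde u_\lambda$ by a positive measure on $\Ext(B)$ of mass $G(\tilde u_\lambda)$.
\end{theorem}
\begin{proof}
Let $\eta=K_*\tilde p_\lambda$. By \eqref{close} and Assumption \ref{assK}, $\|\eta-\eta_0\|_{C^4}$ is as small as we wish if $\alpha$ and $\lambda_0$ are small. By \eqref{oc} and Proposition \ref{faces}, every solution equals $\sum_ic_iu_i(v_i,\tilde e_i)$, where $v_i$ and $\tilde e_i$ depend only on $\eta$. Lemma \ref{ift} gives the $C^3$ bound.

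By \eqref{Klip}, the vectors $Ku_i(v_i,\tilde e_i)$ are close to the vectors $Ku_i(0,e_i)$, so they are uniformly linearly independent. The first equation in \eqref{oc} thus determines the $c_i$, which proves uniqueness. It also gives
\begin{equation}\label{coef}
\big|c_i-|b_0^i|\big|\leqslant C\Big(\lambda+\sum_j\big(|v_j|_0+|\tilde e_j-e_j|\big)\Big).
\end{equation}
After reducing $\alpha$ and $\lambda_0$ we have $c_i\geqslant|b_0^i|/2$, and we set $\tilde b_\lambda^i=c_i\tilde e_i$. By \eqref{coercive} and \eqref{bregman}, $\Ex(\tilde u_\lambda)\leqslant C\lambda$. Lemma \ref{graph} gives $|v_i|_1+|\tilde e_i-e_i|\leqslant C\sqrt\lambda$, and \eqref{coef} gives the bound on the weights.

Since all $c_i$ are positive, the face $\{u\in B:\pair{\eta}{u}=1\}$ contains the $n$ normalized summands. By Proposition \ref{faces} it is their convex hull. It is a simplex, because the summands have disjoint supports, and its vertices are extreme points of $B$. A positive measure on $\Ext(B)$ with mass $G(\tilde u_\lambda)$ and barycenter $\tilde u_\lambda$ is concentrated on this face, hence on its vertices. It is therefore unique.
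\end{proof}

\begin{remark}
The theory of \cite{CDG} requires $\eta_0$ to equal $1$ at exactly $n$ points of the weak* closure of $\Ext(B)$. For two closed curves in $\R^3$ with positive scalar weights, no certificate has this property. Indeed, every smooth simple closed curve, once normalized, is an extreme point by Lemma \ref{existence} and Proposition \ref{faces}. Curves that wind $j$ times along $\Sigma_1$ and then $j$ times along $\Sigma_2$, in shrinking tubes, converge after normalization to a multiple of $\cur{\Sigma_1}+\cur{\Sigma_2}$. At this third point every certificate equals $1$.
\end{remark}

We now turn to the converse. By Lemma \ref{existence}, its hypotheses hold whenever $\operatorname{Im}K_*$ contains all smooth forms.

\begin{theorem}[Necessity of the NDSC]\label{necessity}
Let $K$ satisfy Assumption \ref{assK}. Assume that $\operatorname{Im}K_*$ is dense in $C^1(\Omega;E_k)$ and contains some non-degenerate certificate $K_*p_1$ of the sparse current $u_0$. Then the following are equivalent:
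\begin{itemize}
\item[$(a)$] $u_0$ satisfies the NDSC.
\item[$(b)$] For every $\eps>0$ there are $\alpha,\lambda_0>0$ such that, for all $(\lambda,w)\in\Na$, some solution of \ref{P} has the form \eqref{form}, with $v_i$ admissible and $\|v_i\|_{C^1}+|\tilde b_\lambda^i-b_0^i|\leqslant\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
By density, $K$ is injective. Thus $(a)$ implies $(b)$ by Theorem \ref{main} and \eqref{close}. Assume $(b)$, with $\eps<\min_i|b_0^i|/2$ small enough for Lemma \ref{graph}. Fix $q$ with $\|q\|_Y\leqslant\alpha$ and take $w=\lambda q$.

\emph{Step 1: $\Ex(\tilde u_\lambda)=O(\lambda)$ and $\Ht(\tilde u_\lambda)=o(\lambda)$.} The first bound follows from \eqref{coercive} and \eqref{bregman} applied to $p_1$. Hence $|v_i|_1\leqslant C\sqrt\lambda$. Since $K(\tilde u_\lambda-u_0)=O(\lambda)$ and $K$ is injective, \eqref{Klip} gives $|\tilde b_\lambda^i-b_0^i|\leqslant C\sqrt\lambda$.

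By Rellich's theorem, every sequence $\lambda\to0$ has a subsequence along which $v_i/\sqrt\lambda$ converges in $L^2(\Sigma_i)$ and in $L^2(\Gamma_i)$, to a limit $v_i^\infty$, and $(\tilde b^i_\lambda-b_0^i)/\sqrt\lambda$ converges to some $b_i^\infty$. From \eqref{expansion} we obtain
\[
\sum_i\Big(b_i^\infty\cdot\int_{\Sigma_i}\eta+\int_{\Sigma_i}\dm\eta\cdot(b_0^i\otimes v_i^\infty\wedge\vec\Sigma)+\int_{\Gamma_i}\eta\cdot(b_0^i\otimes v_i^\infty\wedge\vec\Gamma)\Big)=0
\]
for all $\eta\in\operatorname{Im}K_*$, and then by density for all $\eta\in C^1$.

First take $\eta=\chi\,(z\cdot y\circ\pi)\,\xi$, where $y$ is a smooth normal field on $\Sigma^+$. This form vanishes on $\Sigma$, where $\dm\eta\cdot(e_i\otimes v\wedge\vec\Sigma)=y\cdot v$. So the normal part of $v_i^\infty$ vanishes on $\Sigma_i$, and the middle term is always zero. Forms supported away from $\Gamma$ then give $b_i^\infty=0$. Finally, the last term gives $v_i^\infty=0$ on $\Gamma_i$, because this field is normal to $\Gamma_i$. Therefore $|v_i|_0=o(\sqrt\lambda)$, and Lemma \ref{graph} proves the claim.

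\emph{Step 2: the position of $p_0$ in $S$.} Let $p,\bar p\in S$. Then $(p-\bar p,y_0)=0$, and $(K_*(p-\bar p),0)$ is stationary. By \eqref{oc}, Lemma \ref{key} and Step 1,
\[
\lambda\,|(p-\bar p,q-\tilde p_\lambda)|=|\pair{K_*(p-\bar p)}{\tilde u_\lambda}|\leqslant C\sqrt{\Ht(\tilde u_\lambda)\Ex(\tilde u_\lambda)}=o(\lambda).
\]
By Proposition \ref{dualconv}, $q-p^q$ is orthogonal to $S-S$. Apply this with $q=0$ and with $q=t(p_0-p_1)$ for a small $t>0$. The vector $p^q-p_0-q$ lies in the span of $S-S$ and is orthogonal to it, so it is zero. Thus
\[
p_0=\frac1{1+t}\,p^q+\frac t{1+t}\,p_1,\qquad p^q\in S.
\]
Since $K_*p_1$ is non-degenerate, so is $\eta_0$.
\end{proof}

\section{Examples}\label{S6}

\subsection{Deconvolution of closed curves and surfaces}

Let $m\geqslant d+4$ be an integer, $Y=L^2(\R^d;E_k)$, and
\[
K_su=(1-s^2\Delta)^{-m/2}u .
\]
This is the convolution of the current $u$ with a Mat\'ern kernel of width $s$. The operator is injective, and it satisfies Assumption \ref{assK} because $H^m\subset C^4$.

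\begin{theorem}\label{deconv}
Let $u_0$ be any sparse current with $\Gamma=\emptyset$, and let $\kappa\in(0,\infty]$. There is $s_0>0$ such that, for $K=K_s$ with $0<s<s_0$, $u_0$ satisfies the NDSC. In particular, all the conclusions of Theorem \ref{main} hold.
\end{theorem}

The proof uses the analogue of the vanishing derivatives pre-certificate of \cite{DP}. For $k\geqslant1$ it is defined by infinitely many constraints, which we control by a weighted estimate in the manner of Combes and Thomas \cite{CT}.

\begin{proof}
Identify $p\in Y$ with $\eta=(1-s^2\Delta)^{-m/2}p\in H^m(\R^d;E_k)$. By Remark \ref{certstat}, $S$ is contained in the affine space
\[
\mathcal S=\{\eta\in H^m:\ \eta-\chi\xi\text{ satisfies (S1) and (S2)}\}.
\]
It suffices to prove that the element $\bar\eta$ of minimal norm in $\mathcal S$ is a non-degenerate certificate.

We dilate space by $1/s$, leaving the coefficients of forms unchanged and keeping the same notation. The norm becomes a multiple of the one given by
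\[
(\eta,\beta)_{H^m}=\sum_{j=0}^m\binom mj\int\nabla^j\eta\cdot\nabla^j\beta .
\]
The derivatives of $\pi$ and $z$ are bounded uniformly in $s$, and those of $\chi$ and $\xi$ are $O(s)$. Let $\chi_1$ be a smooth function of $|z|$, equal to $1$ for $|z|\leqslant1$ and to $0$ for $|z|\geqslant2$. In this proof, constants do not depend on $s$, and $o(1)$ refers to $s\to0$.

\emph{Step 1: a uniformly local bound.} Let $\Pi$ be the orthogonal projection onto the closed subspace $\mathcal N\subset H^m$ defined by (S2). Let $\|\beta\|_*=\sup_{y\in\R^d}\|\beta\|_{H^m(B_1(y))}$, which dominates $\|\beta\|_{C^2}$ up to a constant. We claim that
\begin{equation}\label{uloc}
\|\Pi\beta\|_*\leqslant C\|\beta\|_* .
\end{equation}
Let $g(x)=\exp(-a\sqrt{1+|x-y|^2})$ with $0<a<1$, so that $|\nabla^jg|\leqslant Cag$ for $1\leqslant j\leqslant m+1$. Denote by $\|\cdot\|_g$ the $H^m$ norm with weight $g$ in all the integrals. Put
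\[
\beta_1=\Pi\beta,\qquad\beta_2=g\beta_1-\chi_1\,z\lrcorner(\dm g\wedge\beta_1).
\]
For any $(k+1)$-form $\omega$, the forms $\dm(z\lrcorner\omega)$ and $\omega$ agree on $\Sigma$ when applied to $e_i\otimes v\wedge\vec\Sigma$, $v\in\R^d$. Hence $\beta_2\in\mathcal N$ and $(\beta_1-\beta,\beta_2)_{H^m}=0$. Moreover,
\[
|\nabla^j\beta_2-g\nabla^j\beta_1|\leqslant Cag\sum_{l\leqslant j}|\nabla^l\beta_1|\qquad\text{for }j\leqslant m.
\]
It follows that $\|\beta_1\|_g^2\leqslant Ca\|\beta_1\|_g^2+C\|\beta\|_g\|\beta_1\|_g$. Fixing $a$ small, we get $\|\beta_1\|_g\leqslant C\|\beta\|_g\leqslant C\|\beta\|_*$. Taking the supremum over $y$ proves \eqref{uloc}.

\emph{Step 2: the shape of $\bar\eta$.} Let $\Psi$ be the kernel of $(1-\Delta)^{-m}$, normalized to have integral $1$ over a $k$-plane through the origin. It is positive, radial and of class $C^{m+2}$, and it decays exponentially with its derivatives. Let $\rho(t)$ be its integral over a $k$-plane at distance $t$ from the origin. This is the profile of the corresponding kernel in dimension $d-k$, whose Fourier transform is positive. Therefore $\rho(0)=1$, $\rho'(0)=0$ and
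\[
0\leqslant\rho(t)\leqslant1-c_0\min(t^2,1)\qquad\text{for some }c_0>0.
\]
For $b\in(\R^N)^n$ let $\eta_b=\Psi*\sum_ib_i\cur{\Sigma_i}$, and let $\xi_b=b_i\otimes\vec\Sigma\circ\pi$ on $U_i$. Then
\begin{equation}\label{blow}
\|\eta_b-\chi\rho(|z|)\xi_b\|_{C^{m+1}(\R^d)}=o(1)|b| .
\end{equation}
Indeed, the volume of $\Sigma$ in any ball of radius $t$ is at most $Ct^k$. So the part of $\Sigma$ at distance more than $t$ from $x$ contributes $O(e^{-ct})$ to $\eta_b$ and to its derivatives at $x$. The form $\chi\rho(|z|)\xi_b$ decays in the same way away from $\Sigma$. On a ball of fixed radius centred on $\Sigma$, the manifold converges smoothly to its tangent plane, uniformly with respect to the centre. For a plane the two forms coincide, and \eqref{blow} follows.

Define a normal field $h_b$ on $\Sigma$ and a form $\beta_b$ by
\[
h_b\cdot v=\dm(\chi\xi-\eta_b)\cdot(e_i\otimes v\wedge\vec\Sigma)\quad\forall v\in\R^d,\qquad\beta_b=\chi_1\,(z\cdot h_b\circ\pi)\,\xi .
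\]
Then $\eta_b+\beta_b-\chi\xi\in\mathcal N$. By \eqref{blow} and $\rho'(0)=0$, both $\|h_b\|_{C^m}$ and $\|\beta_b\|_*$ are $o(1)(1+|b|)$. Set
\[
\bar\eta_b=\eta_b+\beta_b-\Pi\beta_b .
\]
We still have $\bar\eta_b-\chi\xi\in\mathcal N$. Moreover, $\bar\eta_b$ is orthogonal to every $\beta$ satisfying (S1) and (S2), because $(\eta_b,\beta)_{H^m}$ is a multiple of $\sum_ib_i\cdot\int_{\Sigma_i}\beta$.

By \eqref{uloc} and \eqref{blow}, the affine map $b\mapsto\big(\mathcal H^k(\Sigma_i)^{-1}\int_{\Sigma_i}\bar\eta_b\big)_i$ equals $b+o(1)(1+|b|)$. So it takes the value $(e_i)_i$ at some $b=(e_i)_i+o(1)$. For this $b$ we have $\bar\eta_b\in\mathcal S$, and by orthogonality $\bar\eta_b=\bar\eta$. We conclude that
\[
\bar\eta=\chi\rho(|z|)\xi+\beta,\qquad\|\beta\|_{C^2(\R^d)}=o(1),
\]
where $\beta$ satisfies (S1) and (S2).

\emph{Step 3: non-degeneracy.} Construct $\psi$ with $\dm\psi=\beta|_\Sigma$ as in Lemma \ref{key}. The gradient estimate for $\Delta f=g$ on the undilated manifold gives $\|\psi\|_\infty\leqslant Cs^{-1}\|\beta\|_\infty$. Let $\varphi=\chi\pi^*\psi+\chi_1I\beta$. Since $|\dm\chi|\leqslant Cs$,
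\[
s\|\varphi\|_\infty+\|\dm\varphi\|_\infty=o(1).
\]
For $|z|<1$ we have $\beta-\dm\varphi=I\dm\beta$, and the constants in \eqref{hom} are uniform in $s$. Thus, in this region,
\[
|\bar\eta-\dm\varphi|^2=\rho^2+2\rho\,\xi\cdot I\dm\beta+|I\dm\beta|^2\leqslant1-(c_0-o(1))|z|^2 .
\]
Elsewhere $|\bar\eta-\dm\varphi|\leqslant1-c_0+o(1)$. Undoing the dilation multiplies $\varphi$ by $s$. For small $s$ we obtain $|\bar\eta-\dm\varphi|\leqslant1-c\varrho^2$ and $\|\varphi\|_\infty=o(1)$. Finally, $\pair{\bar\eta}{u_0}=G(u_0)$ by (S1). Remark \ref{pointwise} concludes the proof.
\end{proof}

\subsection{Space curves and multiple covers}\label{curves}

One might hope to replace the NDSC by two simpler requirements: that $\eta_0$ exposes only the components of $u_0$, and that the second variation along smooth deformations is definite. Conditions of this type are used in \cite{DDP}. We show that they are not sufficient here.

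Any certificate $\eta\in C_c^\infty$ is the minimal-norm certificate of an operator covered by Theorem \ref{necessity}. It suffices to take $Y=H^m(\R^d;E_k)$, with an equivalent scalar product that makes $\eta$ orthogonal to $\{\beta:\pair{\beta}{u_0}=0\}$, and to let $K_*$ be the restriction to $\Omega$. If $\eta$ is degenerate, property $(b)$ of Theorem \ref{necessity} fails for this operator.

Let $d=3$, $k=N=1$, and let $\Sigma$ be the unit circle, with $\Omega$ large. Use the coordinates
\[
x=\big((1+\operatorname{Re}\zeta)\cos\vartheta,\ (1+\operatorname{Re}\zeta)\sin\vartheta,\ \operatorname{Im}\zeta\big),\qquad\zeta\in\mathbb C.
\]
Let $Z$ be the vector field given by $\dot\vartheta=1$, $\dot\zeta=\mathrm i\zeta/2$, and put $\eta=\chi(1-|\zeta|^4)Z/|Z|$. Since $|\eta|<1$ outside $\Sigma$, the equality $G(u)=\pair{\eta}{u}$ holds only for the non-negative multiples of $u_0=\cur{\Sigma}$. For the curve $\zeta=th(\vartheta)$, with $h$ of period $2\pi$,
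\[
G(u)-\pair{\eta}{u}=\frac{t^2}2\int_0^{2\pi}\Big|h'-\frac{\mathrm i}2h\Big|^2\dm\vartheta+O(t^3).
\]
By Fourier expansion, the integral is at least $c\|h\|^2_{H^1}$. So both requirements hold.

Now let $u_t$ be the closed curve $\zeta=te^{\mathrm i\vartheta/2}$, $0\leqslant\vartheta\leqslant4\pi$. It is tangent to $Z$. Hence $G(u_t)-\pair{\eta}{u_t}=t^4\M(u_t)$, while $\Ht(u_t)=t^2\M(u_t)$. The certificate is degenerate, and exact recovery fails.

\subsection{Colour images and vectorial total variation}

Let $k=d-1\geqslant1$ and $\kappa=\infty$. The elements of $\dom(G)$ are the boundaries $u=\partial(f\cur{\R^d})$ of the functions $f\in BV(\R^d;\R^N)$ that vanish outside $\Omega$. According to the choice of cones, $G(u)$ is the Frobenius or the nuclear total variation of $f$. A measurement of $f$ whose pre-adjoint is bounded from $Y$ to $C^4(\Omega;\R^N)$ is a measurement of $u$ that satisfies Assumption \ref{assK}, as one sees by taking a primitive in one variable.

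Theorem \ref{main} thus gives conditions under which a piecewise constant colour image with smooth disjoint edges is reconstructed as a piecewise constant image with the same regions, up to a small diffeomorphism. In particular, all channels keep common edges.

The phenomenon of Section \ref{curves} occurs here too, although the codimension is one. Take $d=N=2$, the Frobenius norm, and $u_0=(1,0)\cur{\Sigma}$ with $\Sigma$ the unit circle. In polar coordinates write $\zeta=|x|-1$, and set
\[
\eta=\chi(1-\zeta^4)\,\frac{(1,\zeta\cos\vartheta)}{\sqrt{1+\zeta^2\cos^2\vartheta}}\otimes\vec\Sigma\circ\pi .
\]
Again $\eta$ exposes only the multiples of $u_0$. For the curve $\zeta=th(\vartheta)$ with weight $(1,ta)$,
\[
G(u)-\pair{\eta}{u}=\frac{t^2}2\int_0^{2\pi}\big(h'^2+(a-h\cos\vartheta)^2\big)\,\dm\vartheta+O(t^3),
\]
and this quadratic form in $(h,a)$ is positive definite. Now let $u_t$ correspond to the image
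\[
f_t=\frac12\Big(1-\frac\zeta t,\ \frac{t^2-\zeta^2}{2t}\cos\vartheta\Big)\qquad\text{for }|\zeta|\leqslant t,
\]
extended by $(1,0)$ inside and by $0$ outside. In the layer, the density of $u_t$ is $\frac1{2t}\big((1,\zeta\cos\vartheta)\otimes\vec\Sigma\circ\pi+O(t^2)\big)$. Therefore $G(u_t)-\pair{\eta}{u_t}=O(t^4)$, while $\Ht(u_t)\geqslant ct^2$. So $\eta$ is degenerate.

\section{Conclusions and future perspectives}

For the regularizers considered here, exact sparse representation recovery does not require any knowledge of the extreme points. A single quadratic inequality for the minimal-norm certificate is sufficient in every dimension and codimension, and it is necessary for the operators of Theorem \ref{necessity}.

Three restrictions remain. Our surfaces are smooth and disjoint, so junctions are excluded. Theorem \ref{deconv} is limited to closed surfaces, since near a boundary the pre-certificate is governed by a different model problem. Finally, Proposition \ref{faces} uses the action of diffeomorphisms on normal currents. Regularizers without this invariance, such as the total deformation or the total generalized variation, would need a different comparison argument.

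\begin{thebibliography}{99}\small
\bibitem{AM} G. Alberti and A. Massaccesi. On some geometric properties of currents and Frobenius theorem. \emph{Rend. Lincei Mat. Appl.} 28, 2017.
\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{BC} K. Bredies and M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59, 2020.
\bibitem{BIW} K. Bredies, J. A. Iglesias and D. Walter. On extremal points for some vectorial total variation seminorms. arXiv:2404.12831.
\bibitem{CDG} M. Carioni and L. Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072.
\bibitem{CDG2} M. Carioni and L. Del Grande. Exact sparse representation recovery in signal demixing and group BLASSO. Preprint, 2024.
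\bibitem{CT} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{CI} G. Contreras and R. Iturriaga. Convex Hamiltonians without conjugate points. \emph{Ergodic Theory Dynam. Systems} 19, 1999.
\bibitem{DDP} Y. De Castro, V. Duval and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.
\bibitem{DP} V. Duval and G. Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{FHLS} J. Fischer, S. Hensel, T. Laux and T. M. Simon. The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. arXiv:2003.05478.
\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory} 50, 2004.
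\bibitem{HL} R. Harvey and H. B. Lawson. Calibrated geometries. \emph{Acta Math.} 148, 1982.
\bibitem{IM} D. Inauen and A. Marchese. Quantitative minimality of strictly stable extremal submanifolds in a flat neighbourhood. arXiv:1709.02652.
\bibitem{JS} R. L. Jerrard and D. Smets. On the motion of a curve by its binormal curvature. \emph{J. Eur. Math. Soc.} 17, 2015.
\bibitem{LBA} B. Laville, L. Blanc-F\'eraud and G. Aubert. Off-the-grid curve reconstruction through divergence regularization: an extreme point result. \emph{SIAM J. Imaging Sci.} 16, 2023.
\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e. Support localization and the Fisher metric for off-the-grid sparse regularization. arXiv:1810.03340.
\bibitem{Smirnov} S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents. \emph{St. Petersburg Math. J.} 5, 1994.
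\bibitem{VPF} S. Vaiter, G. Peyr\'e and J. Fadili. Model consistency of partly smooth regularizers. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{White} B. White. A strong minimax property of nondegenerate minimal submanifolds. \emph{J. Reine Angew. Math.} 457, 1994.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Complements to Sections \ref{S2} and \ref{S4}}\label{A1}

\begin{proof}[Proof of Lemma \ref{graph}]
Let $h$ be the normal part of $v$. On $\Sigma_i$ we have
\[
|h|-C|v|^2\leqslant|z(x+v)|\leqslant\varrho(x+v)\leqslant|v|,
\]
and on $\Gamma_i$ we have $\varrho'(x+v)=|v|$. The Jacobians of $\id+v$ are close to $1$. Integrating, and absorbing the term $C\|v\|_\infty^2|v|_0^2$, gives the bounds on $\Ht(u)$.

Let $\tau$ be the direction of $u$ at $x+v(x)$. Both $|e-e_i|$ and the angle between $T_x\Sigma$ and the deformed tangent plane are at most $C|\tau-\xi(x)|$, hence at most $C(|\tau-\xi(x+v)|+|v|)$. The angle controls the normal part of $\nabla v$. This normal part equals $\nabla h+O(|v|)$, because the normal part of the derivative of a tangent field and the tangential part of the derivative of a normal field are of order zero. The same argument on $\Gamma_i$ controls the derivative of $v|_{\Gamma_i}$. Integrating gives $|v|_1^2+|e-e_i|^2\leqslant C(\Tt(u)+|v|_0^2)\leqslant C\Ex(u)$.
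\end{proof}

\begin{proof}[Proof of Lemma \ref{existence}]
We may assume $\kappa<\infty$. Let
\[
\eta=(1-|z|^2)\chi\xi+\kappa\,\dm\big((1-|z'|^2)\chi'\xi'\big).
\]
Then $\pair{\eta}{u_0}=G(u_0)$. For $|\tau|=1$ we have $1-(1-|z|^2)\chi\xi\cdot\tau=|z|^2+(1-|z|^2)(1-\chi\xi\cdot\tau)$ in $U$, and similarly in $U'$. So, for optimal lifts,
\begin{equation}\label{partial}
G(u)-\pair{\eta}{u}\geqslant c\Big(\Tt(u)+\int_U|z|^2\,\dm\|u\|+\int\varrho'^2\,\dm\|\partial u\|\Big).
\end{equation}
Outside $\supp\chi$, the mass of $u$ is bounded by $\Tt(u)$. On $\supp\chi$ we have $\varrho\leqslant|z|+\ell\circ\pi$, where $\ell$ is the intrinsic distance from $\Sigma$ in $\Sigma^+$. It remains to control the contribution of $\ell$, which is zero if $\Gamma=\emptyset$.

Integrating across the collar, we find a $C^1$ form $\psi$ on $\Sigma^+$ with $\dm\psi=\ell^2e_i\otimes\mathrm{vol}$ on $\Sigma_i^+$ and $|\psi|\leqslant C\ell^3$. Let $\varphi=\chi_2\pi^*\psi$, where $\chi_2\in C_c^\infty(U)$ equals $1$ near $\supp\chi$. Then $|\varphi|\leqslant C\varrho'^2$. On $\supp\chi$ we have $\dm\varphi=J(\ell\circ\pi)^2\xi$ with $c\leqslant J\leqslant C$. Since $1-\xi\cdot\tau\leqslant2(1-\chi\xi\cdot\tau)$ for $|\tau|=1$, it follows that
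\[
\dm\varphi\cdot\tau\geqslant c\,\mathbf 1_{\supp\chi}(\ell\circ\pi)^2-C(1-\chi\xi\cdot\tau)\qquad\text{in }\Omega.
\]
Integrating and using $\pair{\dm\varphi}{u}=\pair{\varphi}{\partial u}$, we get
\[
\int_{\supp\chi}(\ell\circ\pi)^2\,\dm\|u\|\leqslant C\Big(\Tt(u)+\int\varrho'^2\,\dm\|\partial u\|\Big).
\]
Together with \eqref{partial}, this proves that $\eta$ is non-degenerate.
\end{proof}

\subsection{Construction of the critical surfaces}\label{A2}

\begin{proof}[Proof of Lemma \ref{ift}]
Fix $i$ and define
\[
a(v)=G(u_i(v,e_i)),\qquad P(v)=\int_{\Sigma_i}(\id+v)^*\eta\in\R^N,\qquad Q(v)=\frac{|P(v)|}{a(v)},\qquad e(v)=\frac{P(v)}{|P(v)|}.
\]
The function in the statement is $\theta_i|b|a(v)-b\cdot P(v)$. So it suffices to find an admissible critical point $v_i$ of $Q$ with $\|v_i\|_{C^3}\leqslant C\eps$, and to set $\theta_i=Q(v_i)$ and $\tilde e_i=e(v_i)$. For $\eta=\eta_0$ we have $Q\leqslant Q(0)=1$ and $e(0)=e_i$. Testing non-degeneracy with $u_i(v,e(v))$ and using Lemma \ref{graph}, we get
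\begin{equation}\label{growth}
1-Q(v)\geqslant c|v|_0^2\qquad\text{for }\eta=\eta_0\text{ and }v\text{ admissible and small in }C^1.
\end{equation}

The first variation of $Q$ in an arbitrary direction $y\in C^1(\Sigma_i;\R^d)$ is $\int_{\Sigma_i}g\cdot y+\int_{\Gamma_i}g'\cdot y$, where
\begin{align*}
a(v)\,g\cdot y&=J\big(Q\,\vec H\cdot y+\dm\eta(x+v)\cdot(e\otimes y\wedge\vec\Sigma_v)\big),\\
a(v)\,g'\cdot y&=J'\big(Q\,(\kappa\vec H'-\nu_v)\cdot y+\eta(x+v)\cdot(e\otimes y\wedge\vec\Gamma_v)\big).
\end{align*}
Here $J$, $\vec\Sigma_v$, $\vec H$ are the Jacobian, the orientation and the mean curvature vector of the deformed surface. The quantities $J'$, $\vec\Gamma_v$, $\vec H'$ are those of its boundary, and $\nu_v$ is its outer conormal.

The field $g$ is normal to the deformed surface, and $g'$ is normal to the deformed boundary. For small $v$, they therefore vanish if and only if their projections onto the normal bundles of $\Sigma_i$ and $\Gamma_i$ vanish. Let $\mathcal F(v,\eta)$ be the pair of these projections. Since $\dm\eta\in C^3$, the map $\mathcal F$ is of class $C^1$ near $(0,\eta_0)$, from admissible $C^{3,1/2}$ fields and $C^4$ forms to pairs of normal $C^{1,1/2}$ fields. Moreover $\mathcal F(0,\eta_0)=0$.

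Let $\mathcal L=D_v\mathcal F(0,\eta_0)$. Let $\Delta$ and $\Delta'$ be the Laplacians of the two normal bundles, understood to be zero in dimension $0$. Linearizing the mean curvatures gives
\[
\mathcal Lv=a(0)^{-1}\big((\Delta-1)h,\ \kappa(\Delta'-1)v|_{\Gamma_i}\big)+\mathcal Rv,
\]
where $h$ is the normal part of $v$. The remainder $\mathcal R$ consists of terms of order at most one and terms of finite rank, so it is compact. The first operator is an isomorphism by Schauder theory. Indeed, one first solves on the closed manifold $\Gamma_i$, which determines $\zeta$ and $h|_{\Gamma_i}$, and then solves a Dirichlet problem for $h$. Hence $\mathcal L$ is Fredholm of index zero.

Suppose that $\mathcal Lv=0$, and evaluate $g$ and $g'$ at $(tv,\eta_0)$. Their projections are $o(t)$. Since the fields are normal to the deformed manifolds, they are themselves $o(t)$. Thus $\frac{\dm}{\dm t}Q(tv)=o(t)$ and $Q(tv)=1+o(t^2)$. By \eqref{growth}, $v=0$.

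So $\mathcal L$ is invertible. The implicit function theorem gives a solution $v_i$ of $\mathcal F(v_i,\eta)=0$ that is a $C^1$ function of $\eta\in C^4$ and vanishes at $\eta_0$. The stated estimates follow.
\end{proof}

\end{document}
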